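# How Long Does Mislearning Take?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frick, Iijima, and Ishii show that when signals become uninformative as beliefs grow confident, an arbitrarily small misspecification can send beliefs to an extreme state, whatever the truth. We determine how long this takes. In a class of environments that includes costly information acquisition and sequential social learning, beliefs first learn the truth and then pass through the wrong states one at a time. The first step takes a time polynomial in the inverse of the misspecification $\varepsilon$. Every further step takes exponentially long and has infinite expected duration. In social learning with equally spaced states, the successive dates are $\varepsilon^{-4}$, $\exp(\varepsilon^{-2})$, $\exp(\varepsilon^{-6})$, $\exp(\varepsilon^{-10})$, and so on, up to vanishing errors in the powers of $\varepsilon$. In general, the exponential time scales are set by the critical values of $p$ in the $p$-dominance order, and no misspecification of size $\varepsilon$ can shorten them.

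## 1 Introduction

### 1.1 Motivation and overview

Models of learning usually assume that agents understand the process generating their data. One defense of this assumption is that small errors should have small consequences. Frick, Iijima, and Ishii (2020a, 2023), henceforth FII, show that this defense fails in the long run when confident agents stop generating information. In their applications, a correctly specified agent learns the true state, while an agent with an arbitrarily small bias $\varepsilon$ becomes certain of an extreme state.[^1]

Thus the limits $\varepsilon\to0$ and $t\to\infty$ do not commute. To know which prediction applies at a given bias and horizon, one needs the joint limits. This paper computes them.

Section 3 describes environments with binary signals whose strength is of order $d^\kappa$, where $d$ is the probability that the belief assigns to states other than the most likely one. Social learning has $\kappa=1$.

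Section 4 gives two guarantees that hold for every misspecification of size $\varepsilon$, including history-dependent ones. By Theorem 1, beliefs are concentrated on the truth until about date $\varepsilon^{-2-2/\kappa}$. Theorem 2 applies when signal probabilities are affine in the state. It shows that beliefs stay within one state of the truth until about date $\exp(\varepsilon^{-2/\kappa})$, and gives further guarantees for more distant states.

Section 5 contains our main result, Theorem 3. For one-sided biases, it identifies the time scale of every step from the truth to the extreme state. The exponents come from FII's $p$-dominance order. Their convergence criteria ask whether one state $p$-dominates another for *some* $p>0$. The *supremum* of such $p$ turns out to govern timing.

The gap between the first step and the others has a simple source. While the agent waits for the run of luck that carries her to the first wrong state, she accumulates much evidence against all states beyond it. The bias must then undo this evidence. Along the way she is so confident that her signals are exponentially weak, and the bias has almost nothing to act on.

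### 1.2 Related literature

The closest work is FII, from which we take the framework, the applications, and the observation that $p$-dominance makes a power of the posterior odds a supermartingale. Their fragility results concern $t\to\infty$ at fixed $\varepsilon$. Other discontinuities of long-run beliefs appear in Acemoglu, Chernozhukov, and Yildiz (2016) and Frick, Iijima, and Ishii (2020b). Bohren and Hauser (2021) establish robustness when signals stay informative. Esponda and Pouzo (2016) and Fudenberg, Lanzani, and Strack (2021) study possible limit points. Continuity at each fixed date implies that a small bias needs a long time to act. To our knowledge, the time scales and the intermediate beliefs have not been determined before.

Vives (1993), Hann-Caruthers, Martynov, and Tamuz (2018), and Rosenberg and Vieille (2019) study the speed of correctly specified social learning. Lemma 4 below is a calculation of this familiar kind. Arieli et al. (2025), Fudenberg, Lanzani, and Strack (2023), and Frick, Iijima, and Ishii (2024) obtain efficiency results or rates under a fixed misspecification.

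Our critical value of $p$ is a Cramér–Lundberg exponent, whose link to barrier-crossing probabilities is classical. Li and Liu (2026) use such an exponent to rank biases in sequential sampling as sampling costs vanish. Our proofs use scale functions as Lyapunov functions, in the tradition of Lamperti (1960). The new ingredient is that the information gathered while waiting at one barrier determines the *logarithm* of the time needed to reach the next.

## 2 Illustrative examples

Both examples are FII's. Section 6 gives the regularity conditions. For now, suppose the states $\omega_1<\dots<\omega_N$ are equally spaced in $(0,1)$.

**Example 1 (Costly information acquisition).** Each period, an agent chooses a precision $\pi$ at cost $\pi^m$, where $m>2$. She believes that good news has probability $\hat q+\pi\omega$ in state $\omega$. The true base rate is $\hat q+\varepsilon$. ▲

**Example 2 (Sequential social learning).** Agents with private tastes decide in turn whether to adopt a product. Each sees all earlier actions and a private signal, which comes from a favorable distribution with probability $\omega$ and from an unfavorable one otherwise. Agents underestimate the population's taste for the product by an amount of order $\varepsilon$. ▲

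FII's Propositions 3 and 4 give convergence to the highest state in these settings. Theorem 3 supplies the dates, with each power of $\varepsilon$ correct up to $o(1)$:

| Belief moves to | Example 1 | Example 2 |
|---|---|---|
| one state above the truth | $\varepsilon^{-m}$ | $\varepsilon^{-4}$ |
| two states above | $\exp(\varepsilon^{-(m-2)})$ | $\exp(\varepsilon^{-2})$ |
| $i\ge2$ states above | $\exp(\varepsilon^{-(m-2)(2i-3)})$ | $\exp(\varepsilon^{-2(2i-3)})$ |

## 3 Model

### 3.1 Setup

There are $N\ge2$ real states $\omega_1<\dots<\omega_N$, with gaps $\Delta_n:=\omega_{n+1}-\omega_n$. The true state is $\omega_j$. We often identify states with their indices, and write $\delta_n$ for the point mass on $\omega_n$.

The prior $\mu_0$ is fixed and has full support. In each period $t$, a signal $z_t\in\{0,1\}$ is observed. At belief $\mu$, the perceived probability of signal 1 in state $i$ is $f_i(\mu)$, and beliefs are updated by Bayes' rule using these probabilities. Let $d(\mu):=1-\max_i\mu(i)$.

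**Assumption 1.** There exist $\kappa,c>0$ such that, for all beliefs $\mu$ and all relevant $i$,
$$c\le f_i(\mu)\le1-c,\qquad c\,d(\mu)^\kappa\le f_{i+1}(\mu)-f_i(\mu)\le c^{-1}d(\mu)^\kappa .$$

This quantifies FII's non-identification at point-mass beliefs, and we maintain it throughout. The environment is ***affine*** if, at each $\mu$, $f_i(\mu)$ is an affine function of $\omega_i$. Both examples are affine, as is every environment with two states.

We hold the perceived model fixed and perturb the truth. Under an ***$\varepsilon$-perturbation***,
$$\mathbb P[z_t=1\mid z_0,\dots,z_{t-1}]=f_j(\mu_t)+\varepsilon b_t,$$
where $b_t\in[-1,1]$ is any function of the history. The perturbation is ***upward*** if $b_t\ge\underline b$ always, for a constant $\underline b>0$ independent of $\varepsilon$. The ***benchmark*** is the case $\varepsilon=0$. All limits as $\varepsilon\to0$ are uniform over the perturbations under consideration.

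For $j\le n<N$, define the date at which beliefs finally move past $\omega_n$:
$$T_n:=\sup\{t:\mu_t(\{1,\dots,n\})\ge1/2\},\qquad\sup\emptyset:=0.$$

### 3.2 Critical exponents

Let $P_\mu$ and $\hat P_\mu(\cdot\mid\omega)$ denote the true and perceived signal distributions. In FII's terminology, $\omega$ strictly $p$-dominates $\omega'$ at $\mu$ if
$$\sum_zP_\mu(z)\left(\frac{\hat P_\mu(z\mid\omega')}{\hat P_\mu(z\mid\omega)}\right)^p<1 .$$
Define
$$p_n:=\frac{\omega_n+\omega_{n+1}-2\omega_j}{\omega_{n+1}-\omega_n}.$$

**Lemma 1.** *Consider the benchmark of an affine environment, and let $j\le n<N$. If $0<p<p_n$, then $\omega_n$ strictly $p$-dominates $\omega_{n+1}$ at every belief with $d(\mu)>0$ small enough. If $p>p_n$, it does so at no such belief.*

Note that $p_j=1$, and that equal spacing gives $p_n=2(n-j)+1$. The exponents of the time scales will be
$$\beta:=\max\Big\{2+\frac2\kappa,\ 1+r\Big\},\qquad\alpha_n:=\frac2\kappa\max_{j\le k<n}p_k\quad(j<n<N),$$
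where $r:=\Delta_j/\Delta_{j-1}$ if $1<j<N$ and $r:=0$ if $j=1$. Unless the two gaps next to the truth are very unequal, $\beta=2+2/\kappa$.

## 4 Guarantees against arbitrary misspecification

Our first result bounds the horizon over which the benchmark's prediction is correct. It does not require affinity.

**Theorem 1.** *Fix $\eta>0$ and consider any $\varepsilon$-perturbations. If $t\to\infty$ and $\varepsilon\to0$ with $t\le\varepsilon^{-2-2/\kappa+\eta}$, then $\mu_t\to\delta_j$ in probability.*

A direct comparison of signal distributions gives this only for $t\ll\varepsilon^{-2}$. After that date an upward perturbation is statistically visible, since $\sum_{s<t}(z_s-f_j(\mu_s))$ has drift of order $\varepsilon t$ and noise of order $\sqrt t$. So there is a long phase in which the data reject the agent's model while her belief about the state is still correct.

Errors of more than one state take far longer.

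**Theorem 2.** *Suppose the environment is affine. Fix $j<n<N$ and $\eta\in(0,1/2)$. For all sufficiently small $\varepsilon$, every $\varepsilon$-perturbation, and every $t\ge\varepsilon^{-2}$,*
$$\mathbb P\big[\mu_s(\{n+1,\dots,N\})\le\eta\text{ for all }\varepsilon^{-2}\le s\le t\big]\ \ge\ (1-\eta)\,t^{-\varepsilon^{\alpha_n-\eta}}.$$
*In particular, $\mathbb E[T_n^a]=\infty$ for all $a\ge\varepsilon^{\alpha_n-\eta}$.*

A mirror statement holds below the truth. Since $\alpha_{j+1}=2/\kappa$, beliefs stay on the truth and its immediate neighbors until about date $\exp(\varepsilon^{-2/\kappa})$. Even when convergence to a more distant state is certain, its date has infinite mean.

## 5 The path to the extreme state

### 5.1 Exact time scales

For $x\in\mathbb R$, write
$$t_j(x):=\varepsilon^{-\beta-x},\qquad t_n(x):=\exp(\varepsilon^{-\alpha_n-x})\ \ (j<n<N),\qquad t_N(x):=\infty .$$

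**Theorem 3.** *Suppose the environment is affine, $j<N$, and perturbations are upward. As $\varepsilon\to0$:*

1. *In probability,*
$$\frac{\log T_j}{\log(1/\varepsilon)}\to\beta,\qquad\frac{\log\log T_n}{\log(1/\varepsilon)}\to\alpha_n\quad(j<n<N).$$
2. *Fix $\eta>0$. If $t\to\infty$ with $t\le t_j(-\eta)$, then $\mu_t\to\delta_j$ in probability. If $n>j$ and $t_{n-1}(\eta)\le t\le t_n(-\eta)$, then $\mu_t\to\delta_n$ in probability.*

With equally spaced states, every window in part 2 is nonempty for small $\eta$. Each state between the truth and the extreme is then the correct prediction for some range of horizons.

The following heuristic explains the exponents. Let $\gamma\approx d(\mu)^\kappa$ be the strength of the current signal. The true state contributes a term of order $\gamma^2$ to the drift of the log odds, and the bias a term of order $\varepsilon\gamma$. Learning therefore stalls at $\gamma\approx\varepsilon$, where the odds on the next state up are about $\varepsilon^{1/\kappa}$.

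*Waiting.* The bias can lock in state $n+1$ only once its odds against state $n$ have risen from $\varepsilon^{1/\kappa}$ to $\varepsilon^{-1/\kappa}$. In between, the bias is negligible and the $p_n$th power of the odds is roughly a martingale. The crossing thus takes about $\varepsilon^{-2p_n/\kappa}$ attempts, each lasting about $\varepsilon^{-2}$ periods. For $n=j$, this gives the exponent $2+2/\kappa$.

*Traveling.* Each attempt adds about one unit to the cumulative information $A_t=\sum_{s<t}\gamma_s^2$. In an affine environment, the curvature of $\log\mu_t$ across states is of order $A_t$ along every history. Once state $n+1$ leads, its main rival must change from $n$ to $n+2$ before beliefs can advance again. When these two rivals are tied, each has probability $e^{-\Theta(A_t)}$. Reaching such confidence takes $e^{\Theta(A_t)}$ periods, which gives the exponents $\alpha_n$. A similar change of rival can occur at the true state, while $A_t$ is still logarithmic in $1/\varepsilon$. This accounts for the term $1+r$ in $\beta$.

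**Remark 1.** Additional false hypotheses can protect the agent. Let $\kappa=1$ and suppose she entertains only the truth and one higher state. She adopts the latter at about date $\varepsilon^{-4}$. Giving any fixed positive prior weight to one state in between postpones that outcome to about $\exp(\varepsilon^{-2})$. ▲

### 5.2 Beyond affine environments

The exponential delay also arises without affinity. We prove this when the truth is the lowest state.

**Proposition 1.** *Let $j=1$ and $N\ge3$, and let perturbations be upward. Suppose each ratio $(f_k-f_1)/(f_2-f_1)$ converges as $\mu(2)/\mu(1)\to0$ and $\max_{i\ge3}\mu(i)/\mu(2)\to0$. Fix $\eta>0$. If*
$$\varepsilon^{-2-2/\kappa-\eta}\le t\le\exp(\varepsilon^{-2/\kappa+\eta}),$$
*then $\mu_t\to\delta_2$ in probability as $\varepsilon\to0$.*

## 6 Applications

### 6.1 Costly information acquisition

Let the states lie in $(0,1)$, and let $\bar\pi\in(0,1)$ and $\hat q\in(0,1-\bar\pi)$. At belief $\mu$, the agent chooses any $\pi(\mu)\in[0,\bar\pi]$ maximizing $\hat{\mathbb E}[v(\mu')]-\pi^m$. Here $\mu'$ is her next belief, $\hat{\mathbb E}$ is her subjective expectation, and $m>2$. The function $v$ is twice continuously differentiable with positive-definite Hessian. Thus $f_i(\mu)=\hat q+\pi(\mu)\omega_i$.

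**Proposition 2.** *This environment is affine and satisfies Assumption 1 with $\kappa=2/(m-2)$. A true base rate of $\hat q+\varepsilon$ is an upward perturbation.*

Here $2+2/\kappa=m$. With equally spaced states, the date of the first lasting error is therefore roughly the reciprocal of the cost of a signal of precision $\varepsilon$.

### 6.2 Sequential social learning

Type $\theta\in\mathbb R$ gains $v(\theta,\omega)$ from adopting. The function $v$ is strictly increasing in $\omega$, has a continuous positive derivative in $\theta$, and changes sign in $\theta$ for each $\omega$. The perceived type distribution $\hat F$ has a continuous positive density. The true distribution is $(1-\varepsilon)\hat F+\varepsilon G$, where $G$ is a continuous cdf with $G<\hat F$ everywhere.

Private signals have positive continuous densities $\phi_i$ with the strict monotone likelihood ratio property, and $\int\phi_i\phi_l/\phi_n<\infty$ for all $i,l,n$. The signal $z_t$ is agent $t$'s action, and $\mu_t$ is the public belief.

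**Proposition 3.** *This environment satisfies Assumption 1 with $\kappa=1$ and the ratio condition of Proposition 1, and the perturbation is upward. The environment is affine if $\phi_i=(1-\omega_i)\phi^0+\omega_i\phi^1$ for two densities $\phi^0,\phi^1$.*

So Theorems 1–3 apply to Example 2, while Theorem 1 and Proposition 1 also cover Gaussian private signals.

## 7 Concluding remarks

In the environments studied here, fragility has two time scales. A small bias displaces beliefs by one state in polynomial time, while any larger displacement takes exponentially long.

Our results identify exponents and leave multiplicative constants open. They keep the finite state space fixed as $\varepsilon\to0$, so they do not describe a continuum of states. We have also not determined the full path in non-affine environments, or with more than two signals.

# Appendix: Proofs

## A Preliminaries

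### A.1 Notation

The letters $c,C$ denote positive constants independent of $\varepsilon$, the date, and the perturbation. We write $x\asymp y$ if $cx\le y\le Cx$. We always take $\varepsilon$ small, and "w.h.p." means with probability tending to one. Stopping times may be infinite, and intervals of dates contain only finite dates. In one-step formulas, $\mathbb E$ is conditional on the current history. The *drift* of a process is its expected increment.

At a belief with $d(\mu)>0$, set
$$u:=\frac{z-f_j}{\sqrt{f_j(1-f_j)}},\qquad\gamma:=\frac{f_2-f_1}{\Delta_1\sqrt{f_j(1-f_j)}},\qquad a_i:=\Delta_1\frac{f_i-f_j}{f_2-f_1}.$$
The perceived likelihood ratio of state $i$ to state $j$ is $1+\gamma a_iu\in[c,C]$. Moreover,
$$|u|\asymp1,\qquad a_{i+1}-a_i\asymp1,\qquad\mathbb Eu=\frac{\varepsilon b}{\sqrt{f_j(1-f_j)}},\qquad\mathbb Eu^2=1+O(\varepsilon).$$
In affine environments, $a_i=\omega_i-\omega_j$. If $j=1$, this holds for $i=1,2$ even without affinity.

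Let
$$X^n:=\log\frac{\mu(n+1)}{\mu(n)},\qquad A_t:=\sum_{s<t}\gamma_s^2,\qquad L:=\frac1\kappa\log\frac1\varepsilon,$$
with $X^0:=+\infty$ and $X^N:=-\infty$. The increment $\xi^n$ of $X^n$ satisfies $|\xi^n|\le C\gamma\le J$ for a constant $J$.

The *leader* is the most likely state. The *depth* $D$ is the log ratio of the largest to the second-largest probability. Since $d(\mu)\asymp e^{-D}$,
$$\gamma\asymp e^{-\kappa D},\qquad\gamma/\varepsilon\asymp e^{\kappa(L-D)}.\tag{1}$$
The depth changes by at most $C\gamma$ per period, so $e^{\kappa D}$ changes by at most $C$. Hence, along every history,
$$e^{\kappa D_t}\le C(t+1).\tag{2}$$

We also use an elementary comparison. Let $S'=e^g$ with $g$ continuous and piecewise linear, and let $s\ne0$. If $g'\le s$ between $x$ and $x+\xi$, then integration gives
$$S(x+\xi)-S(x)\le S'(x)\,\frac{e^{s\xi}-1}{s}\tag{3}$$
for either sign of $\xi$. If $g'\ge s$ there, the inequality is reversed.

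### A.2 One-step estimates

**Lemma 2.**

*(a) For $k\ne j$ and fixed $p\in(0,1)$, $\mathbb E(1+\gamma a_ku)^p\le1-c\gamma^2+C\varepsilon\gamma$. For $n\ge j$, the same bound holds for $\mathbb Ee^{\xi^n/2}$.*

*(b) If the environment is affine, or if $n=j=1$, then for fixed $s$,*
$$\mathbb Ee^{s\xi^n}=1+s\Delta_n\gamma\,\mathbb Eu+\tfrac12s(s-p_n)\Delta_n^2\gamma^2+O(\gamma^3+\varepsilon\gamma^2).$$

*(c) Under an upward perturbation, $\mathbb Ee^{-\xi^n}\le1+C\gamma^2$. If $j>1$, then $\mathbb Ee^{-\xi^{j-1}}\le1$ and $\mathbb E\xi^{j-1}\ge c\gamma^2$.*

*(d) Under an upward perturbation, there is a constant $M_0$ such that $D\ge L+M_0$ implies $\gamma\le\varepsilon$, $\mathbb E\xi^n\ge c\varepsilon\gamma$, and $\mathbb Ee^{-s\xi^n}\le1-c\varepsilon\gamma$ for $s\in\{1,\kappa\}$.*

*Proof.* The first bound in (a) follows from strong concavity of $x^p$ on $[c,C]$. For the same reason, $e^{\xi^n/2}$ has mean at most $1-c\gamma^2$ if signal 1 has probability $f_n$. Lowering this probability to $f_j$ lowers the mean, and the perturbation adds at most $C\varepsilon\gamma$.

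Taylor expansion gives
$$\log(1+\gamma a_iu)=\gamma a_iu-\tfrac12\gamma^2a_i^2u^2+O(\gamma^3).\tag{4}$$
This yields (b), because in that case $a_{n+1}^2-a_n^2=p_n\Delta_n^2$.

Under an upward perturbation, $\mathbb Eu\ge c\varepsilon$. So (4) gives $\mathbb E\xi^n\ge c\varepsilon\gamma-C\gamma^2$, and $\mathbb Ee^{-s\xi^n}\le1-c\varepsilon\gamma+C\gamma^2$ for fixed $s>0$. Together with (1), this proves (d) and the first claim in (c). The rest of (c) follows from $e^{-\xi^{j-1}}=1+\gamma a_{j-1}u$, $a_{j-1}<0$, and strong concavity of the logarithm. □

Lemma 1 is part (b) with $\varepsilon=0$.

### A.3 Curvature

For $1<n<N$, let
$$K^n:=\frac{X^{n-1}}{\Delta_{n-1}}-\frac{X^n}{\Delta_n},\qquad h_n:=\Big(\frac1{\Delta_{n-1}}+\frac1{\Delta_n}\Big)^{-1}.$$

**Lemma 3.** *In an affine environment, $K^n_{t+1}-K^n_t\asymp\gamma_t^2$ along every history. Once $A_t$ exceeds a constant, $K^n_t\asymp A_t$, the slopes $X^n_t/\Delta_n$ decrease in $n$, and the two most likely states are adjacent. Moreover, at such dates:*

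*(a) If an interior state $n$ leads, then $D_t=\min\{X^{n-1}_t,-X^n_t\}\le h_nK^n_t$.*

*(b) If $A_t\ge L^2$ and $|X^n_t|\le2L$, then $D_t=|X^n_t|$ and $|X^k_t|\ge cA_t$ for all $k\ne n$.*

*(c) If $n$ is interior and $X^{n-1}_t+X^n_t\le0$, then $\mu_t(\{n+1,\dots,N\})\le Ne^{-cA_t}$. If also $X^{n-1}_{t+1}+X^n_{t+1}>0$, then $t+1\ge ce^{cA_t}$.*

*Proof.* For either signal, the map $\omega\mapsto\log(1+\gamma(\omega-\omega_j)u)$ has second derivative between $-C\gamma^2$ and $-c\gamma^2$ on $[\omega_1,\omega_N]$. The increment of $K^n$ is the difference between two consecutive chord slopes of this map. This proves the opening claims.

Part (a) holds because $h_nK^n$ is a weighted average of $X^{n-1}$ and $-X^n$. Part (b) holds because consecutive slopes differ by at least $cA_t\gg L$.

In (c), the first hypothesis gives $X^n_t\le-h_nK^n_t$, and hence the bound on the mass. The second gives $|X_t^{n-1}+X_t^n|\le2J$. Then both $X^{n-1}_t$ and $-X^n_t$ are at least $h_nK^n_t-2J$. So $n$ leads and $D_t\ge cA_t$, and (2) applies. □

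### A.4 The initial phase

Let $t_0:=\lfloor\varepsilon^{-2}/L\rfloor$ and $\underline\Delta:=\min_{k\ne j}|\omega_k-\omega_j|$.

**Lemma 4.** *If $t\to\infty$ with $t\le t_0$, then $\mu_t\to\delta_j$ in probability. If the environment is affine, or if $n=j=1$, then in probability*
$$A_{t_0}/L\to2/\underline\Delta^2,\qquad X^n_{t_0}/L\to-p_n\Delta_n^2/\underline\Delta^2.\tag{5}$$
*If $j=1$, then w.h.p. $\log(\mu_{t_0}(k)/\mu_{t_0}(2))\le-cA_{t_0}$ for all $k\ge3$.*

*Proof.* The Kullback–Leibler divergence between the perturbed and benchmark laws of the first $t_0$ signals is at most $C\varepsilon^2t_0\to0$. By Pinsker's inequality, it suffices to consider the benchmark.

There, each ratio $\mu_t(k)/\mu_t(j)$ with $k\ne j$ is a nonnegative martingale, and so converges. Its relative change in period $t$ is at least $c\gamma_t$ in absolute value. A positive limit would force $\gamma_t\to0$ while both $\mu_t(k)$ and $\mu_t(j)$ stay away from zero, contradicting Assumption 1. Hence $\mu_t\to\delta_j$ and $\gamma_t\to0$ almost surely.

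By (4), the increments of the log ratios have conditional mean and variance $O(\gamma_t^2)$. If $A_\infty$ were finite, the log ratios would have finite limits. So $A_t\to\infty$, and the martingale strong law gives
$$\log\frac{\mu_t(k)}{\mu_t(j)}=-\frac12\sum_{s<t}\gamma_s^2a_k(\mu_s)^2+o(A_t).\tag{6}$$
This proves the last claim.

In the cases covered by (5), equation (6) also gives $D_t/A_t\to\underline\Delta^2/2$. Hence $A_{t+1}-A_t=\exp(-(\kappa\underline\Delta^2+o(1))A_t)$. The increments of $e^{xA_t}$ therefore tend to infinity for $x>\kappa\underline\Delta^2$, and to zero for $0<x<\kappa\underline\Delta^2$. It follows that $A_t\sim\log t/(\kappa\underline\Delta^2)$. Since $\log t_0\sim2\kappa L$, we obtain (5) from (6). □

### A.5 The barrier

**Lemma 5.** *Suppose the environment is affine and $j\le n<N$, or that $n=j=1$. Fix $p\in[1/2,p_n)$ and $\eta\in(0,1/2)$. Let $\ell=(1-\eta)L$ and $y\in[-(1-2\eta)L,\ell]$. Let $\rho\le\zeta$ be stopping times such that $D_t=|X^n_t|$ whenever $\rho\le t<\zeta$ and $|X^n_t|\le L$. If $p=1/2$, it is enough that $D_t\le|X^n_t|$ at those dates.*

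*Then, for any perturbation and any $x\ge0$, conditional on the history at $\rho<\infty$,*
$$\mathbb P\big[\text{no }t\in[\rho,\zeta]\text{ has }X^n_t\ge y\text{ and }A_t<A_\rho+x\big]\ge\big(1-Ce^{p(X^n_\rho-y)}\big)e^{-\lambda(x+C)},$$
*where $\lambda=Ce^{-p(\ell+y)}$.*

*Proof.* Write $X=X^n$ and take a large constant $M$. Let $g(0)=0$, with slope $1/2$ on $[-M-J,M+J]$ and slope $p$ elsewhere. Define $S$ by $S(-\ell)=0$ and
$$S'(w)=e^{g(w)}\min\{1,(w+\ell)^+\}.$$
Then $0\le S(w)\le Ce^{pw}$ and $S(y)\ge ce^{py}$.

Consider a date in $[\rho,\zeta)$ with $X<y$. If $X\ge-\ell-J-1$, then (1) gives $\varepsilon=o(\gamma)$. There are three cases.

- If $X>-\ell+J+1$, then $S(X)$ has nonpositive drift. When $|X|\le M$ or $p=1/2$, this follows from (3) with $s=1/2$ and Lemma 2(a). Otherwise $\gamma\le Ce^{-\kappa M}$, and for large $M$ it follows from (3) with $s=p$ and Lemma 2(b).
- If $|X+\ell|\le J+1$, then $S'$ and its Lipschitz constant are $O(e^{-p\ell})$ within one step. Since $|\mathbb E\xi^n|+\mathbb E(\xi^n)^2\le C\gamma^2$, the drift is at most $Ce^{-p\ell}\gamma^2$.
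- If $X<-\ell-J-1$, the drift is zero.

Let $U:=1-S(X)/S(y)$. It is positive when $X<y$, and at least $1/2$ in the second case. Hence $\mathbb EU_{t+1}\ge U_te^{-\lambda\gamma_t^2}$ in all three cases.

Stop $U_te^{\lambda(A_t-A_\rho)}$ as soon as $X_t\ge y$, $t=\zeta$, or $A_t\ge A_\rho+x$. The result is a bounded submartingale. Its limit is at most $e^{\lambda(x+C)}$, and is nonpositive outside the event in the statement. Taking expectations proves the claim. □

Let $\tau$ be the first date $t\ge t_0$ with $A_t\ge L^2$.

**Lemma 6.** *In an affine environment, w.h.p. $X^j_t<-L/2$ and $X^{j-1}_t>L/2$ for all $t\in[t_0,\tau]$.*

*Proof.* By (5), w.h.p. Lemma 3 applies from $t_0$ onward, and $\min\{-X^j_{t_0},X^{j-1}_{t_0}\}\ge3L/4$. Let $\zeta$ be the first later date at which one of the two stated inequalities fails. Before $\zeta$, state $j$ leads, so $D\le|X^j|$.

Apply Lemma 5 with $n=j$, $\rho=t_0$, $p=1/2$, $\eta=1/4$, $y=-L/2$, and $x=2L^2$. The resulting lower bound tends to one. Reversing the order of the states and exchanging the signals gives the same bound for $-X^{j-1}$. □

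## B Proofs for Section 4

### B.1 Proof of Theorem 1

Fix $p\in(0,1)$ with $2(1-p)/\kappa<\eta$. Let $V:=\sum_{k\ne j}(\mu(k)/\mu(j))^p$ and $\ell:=L-M$, for a large constant $M$. By Lemma 2(a),
$$\mathbb EV_{i+1}\le(1-c\gamma_i^2+C\varepsilon\gamma_i)V_i\le(1+C\varepsilon^2)V_i.$$

If $j$ leads, then $V\le Ne^{-pD}$. Otherwise $V\ge e^{pD}$. So $V\in[e^{-p\ell},e^{p\ell}]$ implies $D\le\ell+p^{-1}\log N$. For large $M$, (1) then gives $c\gamma^2-C\varepsilon\gamma\ge\varepsilon^2$. Consequently, whenever $V_i\le e^{p\ell}$,
$$\mathbb EV_{i+1}\le(1-\varepsilon^2)V_i+C\varepsilon^2e^{-p\ell}.$$

Let $s:=\min\{t,t_0\}$, and let $\sigma$ be the first date from $s$ onward with $V>e^{p\ell}$. Conditional on the history at $s$, the last inequality yields
$$\mathbb P[\sigma\le t]\le e^{-p\ell}V_s+Ct\varepsilon^2e^{-2p\ell},\qquad\mathbb E[V_t\mathbf 1_{\{\sigma>t\}}]\le V_s+Ce^{-p\ell}.$$
By Lemma 4, $V_s\to0$ in probability. Also $t\varepsilon^2e^{-2p\ell}\asymp t\varepsilon^{2+2p/\kappa}\to0$. Hence $V_t\to0$ in probability. □

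### B.2 Proof of Theorem 2

Work on the event of Lemma 6 and its proof, which gives the required bound on beliefs up to $\tau$. If $\tau=\infty$, nothing more is needed.

Otherwise, let $k$ maximize $p_k$ over $j\le k<n$. Note that $X^k_\tau<0$. Fix $p\in[1/2,p_k)$ and $\eta'\in(0,1/2)$ with $2p(1-\eta')/\kappa>\alpha_n-\eta$, and put $\ell=(1-\eta')L$. Let $\sigma$ be the first date after $\tau$ with $X^k\ge\ell$.

By Lemma 3(b), Lemma 5 applies to $X^k$ with $\rho=\tau$, $\zeta=\infty$, and $y=\ell$. Take $x=C_1\log t$, for a large constant $C_1$. With conditional probability at least $(1-o(1))t^{-C_1\lambda}$, either $\sigma=\infty$ or $A_\sigma\ge C_1\log t$. Here the $o(1)$ is uniform in $t$, and $C_1\lambda\le\varepsilon^{\alpha_n-\eta}$ for small $\varepsilon$.

Consider this event. On $[\tau,\sigma]$ we have $X^k\le\ell+J$, so Lemma 3 gives $X^{n-1}\le CL$ and $X^n\le CL-cL^2$. Thus $X^{n-1}+X^n<0$ there. If this sum first becomes positive at date $s+1$, then $s\ge\sigma$, and Lemma 3(c) gives $s+1\ge ct^{cC_1}>t$. Hence the sum is nonpositive on $[\tau,t]$, and the mass above $n$ is at most $Ne^{-cL^2}$ throughout.

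Finally, the bound implies $\mathbb P[T_n\ge t]\ge\frac12t^{-a}$ for all large integers $t$ when $a\ge\varepsilon^{\alpha_n-\eta}$. So $\mathbb E[T_n^a]=\infty$. □

## C Proofs for Section 5

Perturbations are now upward. In Sections C.1 and C.2, we fix a small $\eta>0$ and write
$$\ell:=(1+2\eta)L,\qquad\ell':=(1+\eta)L.$$
Call a belief *$n$-clear* if $\min\{|X^n|,\ell'\}\le D\le|X^n|$.

### C.1 Crossing the barrier

**Lemma 7.** *Suppose the environment is affine and $j\le n<N$, or that $n=j=1$. Fix $p>p_n$ and stopping times $\rho\le\zeta$. Let $\rho'$ and $\sigma$ be the first dates from $\rho$ onward with $X^n\ge-\ell$ and $X^n\ge\ell$, respectively. Suppose beliefs are $n$-clear on $[\rho,\sigma\wedge\zeta)$. Then, conditional on the history at $\rho<\infty$,*
$$\mathbb E\sum_{\rho\le t<\rho'\wedge\zeta}\varepsilon\gamma_t\le C\max\{-X^n_\rho,0\},\qquad\mathbb E\sum_{\rho'\le t<\sigma\wedge\zeta}\big(\gamma_t^2+e^{-2\kappa\ell}\big)\le Ce^{2p\ell}.$$

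*Proof.* Write $X=X^n$. On $[\rho,\rho'\wedge\zeta)$ we have $D\ge\ell'$, so $X$ has drift at least $c\varepsilon\gamma$ by Lemma 2(d). If this interval is nonempty, $X$ stays negative up to and including its endpoint. Optional stopping at bounded times and monotone convergence give the first bound.

For the second, take a large constant $M$ and then a large $P\ge p$. Let $S'=e^g$, where $g(0)=0$ and $g$ has slope $P$ on $[-M-J,M+J]$, slope $-\kappa$ below $-\ell$, and slope $p$ elsewhere. We claim that at every $n$-clear belief with $X<\ell$,
$$\text{drift of }S(X)\ \ge\ ce^{-p\ell}\big(\gamma^2+e^{-2\kappa\ell}\big).\tag{7}$$

First let $X\ge-\ell+J$. If $|X|\ge M$, then $\gamma\le Ce^{-\kappa M}$, and Lemma 2(b) gives $\mathbb Ee^{p\xi^n}\ge1+c\gamma^2$. If $|X|<M$, then $\xi^n\ge c$ with probability at least $c$, so $\mathbb Ee^{P\xi^n}\ge2$ for large $P$. In both cases, the reverse of (3) bounds the drift below by $c\gamma^2S'(X)$. Now (7) follows from $S'(X)\ge ce^{-p\ell}$ and $\gamma\ge ce^{-\kappa\ell}$.

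Next let $X<-\ell+J$. Then $D\ge\ell'$. The reverse of (3) with $s=-\kappa$, together with Lemma 2(d), bounds the drift below by
$$c\varepsilon\gamma S'(X)\ge ce^{-p\ell}\,\varepsilon\gamma\max\{1,e^{\kappa(|X|-\ell)}\}.$$
Here $\varepsilon\ge\gamma$, $\varepsilon\ge e^{-\kappa\ell}$, and $\gamma\ge ce^{-\kappa|X|}$, which again gives (7).

From $\rho'$ until $\sigma\wedge\zeta$, the process $S(X)$ can rise by at most $S(\ell+J)-S(-\ell)\le Ce^{p\ell}$. Optional stopping completes the proof. □

**Lemma 8.** *In an affine environment, suppose that at a stopping time $\sigma$ we have $X^n_\sigma\ge\ell$ and $A_\sigma\ge L^2$. Then w.h.p. $X^n_t\ge\ell'$ for all $t\ge\sigma$.*

*Proof.* Consider a date $t\ge\sigma$ with $X^n_t\ge\ell'$. If $D_t\ge\ell'$, then $e^{-X^n}$ has nonpositive drift by Lemma 2(d). Otherwise $D_t=|X^k_t|<\ell'$ for some $k\ne n$. Then Lemma 3(b) gives $X^n_t\ge cA_t$, and by Lemma 2(c) the drift is at most $C\gamma_t^2e^{-cA_t}$.

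Along every history, $\sum_{t\ge\sigma}\gamma_t^2e^{-cA_t}\le Ce^{-cL^2}$. By optional stopping, the probability that $X^n$ ever falls below $\ell'$ is at most $e^{\ell'}(e^{-\ell}+Ce^{-cL^2})\to0$. □

### C.2 Proof of Theorem 3

It suffices to prove the following for each $j\le n<N$ and each $x>0$.

**(U)** W.h.p., $\mu_t(\{1,\dots,n\})\le Ne^{-L}$ for all $t\ge t_n(x)$.

**(L)** If $t\to\infty$ with $t\le t_j(-x)$, then $\mu_t\to\delta_j$ in probability. If $n>j$ and $\varepsilon^{-2}\le t\le t_n(-x)$, then $\mu_t(\{n+1,\dots,N\})\to0$ in probability.

Steps 1–3 prove (U) outside an event of probability $C\sqrt\eta+o(1)$, for every sufficiently small $\eta$. The constants multiplying $\eta$ and $\sqrt\eta$ do not depend on $\eta$, so (U) follows by letting $\eta\to0$. We work on the events of Lemmas 4 and 6.

**Step 1: The lower rival disappears.** If $j=1$, set $\rho_j:=t_0$. Otherwise, let $\rho_j$ be the first date from $t_0$ onward with $X^{j-1}\ge\ell$.

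By (5), we may assume $X^{j-1}_{t_0}\ge(1-\eta)L$. Since $X^{j-1}$ has drift at least $c\gamma^2$, optional stopping gives $\mathbb E[A_{\rho_j}-A_{t_0}]\le C\eta L$, conditional on the history at $t_0$. So, except with probability $C\sqrt\eta$,
$$A_{\rho_j}-A_{t_0}\le\sqrt\eta\,L.\tag{8}$$
All dates in $[t_0,\rho_j)$ then precede $\tau$. At these dates $j$ leads and $D\le X^{j-1}<\ell$. Hence $\gamma^2\ge ce^{-2\kappa\ell}$, and $\rho_j\le CLe^{2\kappa\ell}$.

By Lemma 2(c), $e^{-X^{j-1}}$ is a supermartingale. So w.h.p. $X^{j-1}\ge\ell'$ forever after $\rho_j$.

**Step 2: One stage.** For $n=j,\dots,N-1$, define $\rho'_n$ and $\sigma_n$ from $\rho_n$ as in Lemma 7, and set $\rho_{n+1}:=\sigma_n$. Suppose inductively that $\rho_n<\infty$ and that $X^{n-1}\ge\ell'$ forever after $\rho_n$.

Beliefs are then $n$-clear on $[\rho_n,\sigma_n)$. Indeed, if $X^n_t\le0$, then $n$ leads and $D_t=\min\{X_t^{n-1},|X_t^n|\}$. If $0<X^n_t<\ell$, then $t>\tau$ by Lemma 6, and Lemma 3(b) applies.

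Apply Lemma 7 with $p=p_n+\eta$, taking $\zeta$ to be the first date from $\rho_n$ onward at which the belief is not $n$-clear. By its second bound and Markov's inequality, w.h.p., provided $\rho_n'<\infty$,
$$A_{\sigma_n}-A_{\rho'_n}\le Le^{2(p_n+\eta)\ell},\qquad\sigma_n-\rho'_n\le Le^{2(p_n+\eta+\kappa)\ell}.\tag{9}$$

If $n=j=1$, then (5) gives $\rho'_n=\rho_n$. If $n>1$, then $-X^n_{\rho_n}\le\Delta_nK^n_{\rho_n}\le CA_{\rho_n}$. So w.h.p. the first sum in Lemma 7 is at most $LA_{\rho_n}$. On $[\rho_n,\rho'_n)$ we have $\ell'\le D\le h_nK^n$, and therefore $ce^{-\kappa h_nK^n}\le\gamma\le C\varepsilon^{1+\eta}$. It follows that
$$A_{\rho'_n}=(1+o(1))A_{\rho_n},\qquad\rho'_n-\rho_n\le\frac{CLA_{\rho_n}}{\varepsilon}\exp\big((1+o(1))\kappa h_nK^n_{\rho_n}\big).\tag{10}$$

In particular, $\rho_n'$ and $\sigma_n$ are finite. Since $\sigma_n>\tau$, Lemma 8 shows that w.h.p. $X^n\ge\ell'$ forever after $\sigma_n$. This continues the induction, and gives $\mu_t(\{1,\dots,n\})\le Ne^{-L}$ for all $t\ge\sigma_n$.

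**Step 3: Adding up.** If $r<1$, then (5) implies $\rho'_j=\rho_j=t_0$ for small $\eta$. If $r\ge1$, then $\underline\Delta=\Delta_{j-1}$, and (5) gives
$$h_jK^j_{t_0}=(r+o(1))L.\tag{11}$$
In that case, (8), (10), and Lemma 3 yield $\rho'_j-\rho_j\le\varepsilon^{-1-r-C\sqrt\eta}$.

In both cases, Step 1 and (9) with $p_j=1$ give $\sigma_j\le\varepsilon^{-\beta-C\sqrt\eta}$.

For $j<n<N$, induction using (9) and (10) gives $L^2\le A_{\rho_n}\le\varepsilon^{-\alpha_n-C\eta}$ and $\sigma_n\le\exp(CA_{\rho_n})$. Thus $\sigma_n\le t_n(x)$ for all $j\le n<N$ when $\eta$ is small. This proves (U).

**Step 4: Lower bounds.** For $n>j$, (L) follows from Theorem 2. For $n=j$, it follows from Theorem 1 unless $1+r>2+2/\kappa$. In that remaining case, $r>1$ and $X^{j-1}_{t_0}=(1+o(1))L$.

Let $\nu$ be the first date after $t_0$ at which $X^{j-1}$ leaves $[(1-\eta)L,(r-\eta)L]$. Before $\nu$, (11) and monotonicity of $K^j$ give $X^{j-1}\le h_jK^j$, and hence $X^{j-1}\le-X^j$. So $j$ leads, and $D=X^{j-1}\ge(1-\eta)L$.

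Exit at the lower end has vanishing probability, because $e^{-X^{j-1}}$ is a supermartingale. Before $\nu$, the drift of $e^{\kappa X^{j-1}}$ is at most
$$Ce^{\kappa D}(\varepsilon\gamma+\gamma^2)\le C\varepsilon^{1-\eta}.$$
So exit at the upper end by date $t$ has probability at most
$$\varepsilon^{r-\eta}\big(\varepsilon^{-1-\eta}+Ct\varepsilon^{1-\eta}\big)+o(1).$$
For small $\eta$, this vanishes when $t\le\varepsilon^{-1-r+3\eta}$. Lemma 4 covers dates before $t_0$, so (L) follows. □

### C.3 Proof of Proposition 1

Write $X=X^1$, $W^k:=\log(\mu(k)/\mu(2))$, and $W:=\max_{k\ge3}W^k$. By assumption, $a_k\to\bar a_k>a_2=\Delta_1$ as $X,W\to-\infty$.

For a large constant $M$, let $\mathcal R$ be the set of beliefs at which $W\le-M$, and at which $W\le-2L$ if $X>0$. On $\mathcal R$,
$$\min\{|X|,2L\}\le D\le|X|.$$
Let $\zeta$ be the first date from $t_0$ onward outside $\mathcal R$. Lemmas 5 and 7 apply with this $\zeta$.

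**Step 1: A substitute for curvature.** Fix $k\ge3$ and a small $\chi>0$, and let $Y:=W^k-(\bar a_k/a_2-1+\chi)X$. By (4), its drift is
$$(a_k-\bar a_k-\chi a_2)\gamma\,\mathbb Eu-\tfrac12(a_k^2-\bar a_ka_2-\chi a_2^2)\gamma^2+O(\gamma^3+\varepsilon\gamma^2).$$
For large $M$, this is at most $-c(\gamma^2+\varepsilon\gamma)$ on $\mathcal R\cap\{X\le-M\}$. Elsewhere it is at most $C(\gamma^2+\varepsilon\gamma)$.

We add two correction terms. For a large constant $M'\ge M_0$, define
$$\Phi(w):=\log(1+e^{w/2}),\qquad\Psi(w):=\int_{-\infty}^w\min\{1,e^{2(s-L-M'-J)}\}\,ds.$$

By concavity of the logarithm and Lemma 2(a), the drift of $\Phi(X)$ is at most
$$\frac{e^{X/2}}{1+e^{X/2}}\,(C\varepsilon\gamma-c\gamma^2).$$
This is at most $o(\varepsilon\gamma)$ when $X<-L+M'$. On $\mathcal R$, it is at most $-c\gamma^2\min\{1,e^{X/2}\}$ when $|X|\le L-M'$. So for a large constant $\Lambda$, the drift of $Y+\Lambda\Phi(X)$ is at most $-c\gamma^2$ on $\mathcal R\cap\{X\le L-M'\}$. Elsewhere it is at most $C(\gamma^2+\varepsilon\gamma)$.

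On $\mathcal R$, the drift of $\Psi(X)$ is at least $c\Psi'(X)(\gamma^2+\varepsilon\gamma)$. For $X\le L+M'$, this follows from $e^{2\xi^1}=(1+\gamma a_2u)^2$. For larger $X$, it follows from convexity and Lemma 2(d).

Hence, for a large constant $\Lambda'$, the process $Z:=Y+\Lambda\Phi(X)-\Lambda'\Psi(X)$ has drift at most $-c\gamma^2$ throughout $\mathcal R$. Its increments are $O(\gamma)$. So for a small fixed $s>0$, $\exp(s(Z_t+cA_t/2))$ is a supermartingale from $t_0$ until $\zeta$. W.h.p., $Z_t+cA_t/2$ therefore never exceeds its value at $t_0$ by more than $\sqrt L$ on $[t_0,\zeta]$.

Now use $\Phi\ge0$, $0\le\Psi(w)\le1+(w+L)^+$, and the initial values in Lemma 4. We obtain constants $c_1,C_1$ such that w.h.p.
$$W_t\le C_1(X_t+L)^+-c_1A_t\qquad\text{for all }t\in[t_0,\zeta].\tag{12}$$

**Step 2: Beliefs stay in $\mathcal R$ exponentially long.** Apply Lemma 5 from $t_0$ with $p=1/2$, a small parameter $\eta_1$, $y=-(1-2\eta_1)L$, and $x=2L^2$. W.h.p., $X_t<y$ on $[t_0,\tau\wedge\zeta]$. Since $A_{t_0}\asymp L$, (12) gives $W_t\le-cL$ there if $\eta_1$ is small. Thus beliefs remain in $\mathcal R$ on $[t_0,\tau]$.

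By (12), there is $c_2>0$ such that, on $[\tau,\zeta]$, $X_t\le c_2A_t$ implies $W_t\le-c_2A_t$. Let $\nu$ be the first date from $\tau$ onward with $X_t>c_2A_t$. Then $\nu\le\zeta$. If $\nu<\infty$, then $D_{\nu-1}\ge c_2A_\nu-C$, and (2) gives $\nu\ge ce^{cA_\nu}$.

Apply Lemma 5 from $\tau$, with $p$ close to 1, a small parameter $\eta_2$, and $y=(1-\eta_2)L$. W.h.p., either $\nu=\infty$ or $A_\nu\ge\varepsilon^{-2/\kappa+\eta/2}$. Hence $\zeta>\exp(\varepsilon^{-2/\kappa+\eta})$ w.h.p.

**Step 3: State 2 takes over.** Apply Lemma 7 from $t_0$, with $p$ close to 1 and with $\ell>\ell'$ close to $L$ in ratio. By (5), $\rho'=t_0$. So w.h.p. $X$ reaches $\ell$ by date $\varepsilon^{-2-2/\kappa-\eta}$.

By Lemma 2(d), $e^{-X}$ is a supermartingale while beliefs lie in $\mathcal R$ and $X\ge\ell'$. So w.h.p. $X\ge\ell'$ and $W\le-2L$ at all subsequent dates before $\zeta$. At those dates, $\mu_t(2)\ge1-Ne^{-L}$. □

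## D Proofs for Section 6

### D.1 Proof of Proposition 2

Write $d=d(\mu)$ and $\bar\omega=\sum_i\mu(i)\omega_i$. By Bayes' rule, after either signal,
$$\|\mu'-\mu\|_1\asymp\pi\sum_i\mu(i)|\omega_i-\bar\omega|\asymp\pi d.$$
Beliefs are a martingale under $\hat{\mathbb E}$, and the eigenvalues of the Hessian of $v$ are bounded above and away from zero. Hence the gain $\hat{\mathbb E}[v(\mu')]-v(\mu)$ lies between $c\pi^2d^2$ and $C\pi^2d^2$.

The optimal net gain is nonnegative, so $\pi(\mu)^{m-2}\le Cd^2$. Choosing $\pi=c'd^{2/(m-2)}$ with $c'$ small is feasible and yields a net gain of at least $cd^{2m/(m-2)}$. Hence $C\pi(\mu)^2d^2\ge cd^{2m/(m-2)}$. Together these bounds give $\pi(\mu)\asymp d^{2/(m-2)}$. The remaining claims are immediate. □

### D.2 Proof of Proposition 3

Let $\theta^*(\nu)$ be the indifferent type at private posterior $\nu$, and put $H(\nu):=1-\hat F(\theta^*(\nu))$. Let $\mu^s$ be the update of $\mu$ after private signal $s$. Then
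$$f_i(\mu)=\int H(\mu^s)\phi_i(s)\,ds,$$
which is affine in $\omega_i$ whenever $\phi_i$ is.

Since $\theta^*$ takes values in a compact interval, $f_i$ is bounded away from 0 and 1. For the same reason, $b=\int(\hat F-G)(\theta^*(\mu^s))\phi_j(s)\,ds$ is bounded away from zero.

By the implicit function theorem, $H$ is continuously differentiable. Its derivative $w_{nl}$ at $\delta_n$ in the direction $\delta_l-\delta_n$ is a positive multiple of $v(\theta^*(\delta_n),\omega_l)$, and so has the sign of $l-n$. For $\mu$ near $\delta_n$,
$$|H(\mu^s)-H(\delta_n)|\le C\,d(\mu)\sum_{l\ne n}\frac{\phi_l(s)}{\phi_n(s)}.$$
Dominated convergence therefore gives, as $\mu\to\delta_n$,
$$f_{i+1}(\mu)-f_i(\mu)=\sum_{l\ne n}\mu(l)\,w_{nl}\int\frac{\phi_l}{\phi_n}(\phi_{i+1}-\phi_i)+o(d(\mu)).$$
By the monotone likelihood ratio property, each integral also has the sign of $l-n$. So every $\mu(l)$ has a strictly positive coefficient. This proves Assumption 1 near the point masses, with $\kappa=1$. Taking $n=1$ and $\mu(2)/d(\mu)\to1$ proves the ratio condition.

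At any belief with $d(\mu)>0$, $H(\mu^s)$ is strictly increasing in $s$, so $f_{i+1}(\mu)>f_i(\mu)$. Continuity and compactness then give Assumption 1 away from the point masses. □

[^1]: Numbered references to FII are to the working paper version, Frick, Iijima, and Ishii (2020a).
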